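\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\usepackage{algorithm}
\usepackage{algorithmic}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\OPT}{\mathsf{OPT}}
\newcommand{\bigO}[1]{\mathcal{O}\left(#1\right)}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bR}{\mathbf{R}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bT}{\mathbf{T}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\bPi}{\mathbf{\Pi}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bfe}{\mathbf{e}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\DeclareMathOperator{\cost}{cost}
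\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\Span}{span}
\DeclareMathOperator{\Trace}{Trace}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\polylog}{polylog}

\begin{document}

\title{Consistent Low-Rank Approximation via Volume Exchanges}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In consistent low-rank approximation, an algorithm reads a matrix $\bA$ one row at a time and must keep a near-optimal $k$-dimensional subspace for the rows read so far, while moving this subspace as little as possible.
For $n\times d$ integer matrices with entries of magnitude at most $M$, the main theorem of Woodruff and Zhou (ICLR 2026) gives a $(1+\eps)$-approximation with total movement, or recourse, $\frac{k^{3/2}}{\eps^2}\cdot\polylog(ndM)$.
We give a short and elementary proof of this theorem, which also improves the recourse to $\bigO{\frac{k}{\eps}\log(ndM)}$ and makes the algorithm deterministic.
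The proof rests on one exchange lemma: if the current subspace is not a $(1+\eps)$-approximation, then replacing one direction multiplies a certain Gram determinant by more than $1+\eps$.
This determinant starts as a positive integer, is unaffected by new rows, and never exceeds $(ndM^2)^k$.
\end{abstract}

\section{Introduction}
Low-rank approximation summarizes the rows of a matrix $\bA\in\R^{n\times d}$ by a subspace $V\subseteq\R^d$ of small dimension $k$.
Writing $\bP_V$ for the orthogonal projection onto $V$, the error of the summary and the best possible error are
\[\cost(\bA,V)=\|\bA-\bA\bP_V\|_F^2,\qquad\OPT(\bA)=\min_{\dim V=k}\cost(\bA,V).\]
For a fixed matrix, the singular value decomposition (SVD) finds an optimal subspace.

\paragraph{Data streams and consistency.}
When the rows arrive over time, the summary has to be kept up to date.
Each revision has a price, since any model built on the old subspace may have to be refitted.
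Following work on clustering~\cite{LV17}, Woodruff and Zhou~\cite{WZ26} therefore asked how little the subspace can move if it is to be accurate after every row.

\subsection{Our Contributions}
We give a simpler proof of the main theorem of~\cite{WZ26}, with a stronger bound.

\paragraph{Formal model.}
The model is that of~\cite{WZ26}.
Fix $1\le k\le d$ and $\eps\in(0,1]$, and let $\bA^{(t)}$ consist of the first $t$ rows $\ba_1,\ldots,\ba_t$ of $\bA$.
Having seen only $\bA^{(t)}$, the algorithm outputs an orthonormal basis of a $k$-dimensional subspace $V_t\subseteq\R^d$.
This output is a \emph{$(1+\eps)$-approximation} if $\cost(\bA^{(t)},V_t)\le(1+\eps)\cdot\OPT(\bA^{(t)})$.
The \emph{recourse} of the algorithm is $\sum_{t=2}^n\|\bP_{V_t}-\bP_{V_{t-1}}\|_F^2$.

\paragraph{Theoretical results.}
Theorem~1.3 of~\cite{WZ26} states that recourse $\frac{k^{3/2}}{\eps^2}\cdot\polylog(ndM)$ suffices for integer matrices with entries of magnitude at most $M$.
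We prove the following under the same hypotheses.

\begin{theorem}
\label{thm:main}
There is a deterministic algorithm that, for every $\bA\in\mathbb{Z}^{n\times d}$ with entries of magnitude at most $M$, where $M\ge1$, outputs a $(1+\eps)$-approximation at every time and has recourse at most
\[2k+\frac{2k\ln(ndM^2)}{\ln(1+\eps)}=\bigO{\frac{k}{\eps}\log(ndM)}.\]
\end{theorem}

The proof uses only the three textbook facts recalled in Section~\ref{sec:prelims}.

\paragraph{Organization of the paper.}
Section~\ref{sec:main} contains the whole proof of Theorem~\ref{thm:main}.
Section~\ref{sec:space}, which is not needed for the theorem, shows how to run the algorithm while storing only $\bigO{k/\eps}$ rows.

\subsection{Related Work}
\subsubsection{Related Work: Consistency}
Lattanzi and Vassilvitskii~\cite{LV17} introduced consistent $k$-clustering, for which Fichtenberger et al.~\cite{FLNS21} later obtained recourse nearly linear in $k$.
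For low-rank approximation, the only earlier proof that we know of a bound subquadratic in $k$ for all bounded integer matrices is that of~\cite{WZ26}.
It first shortens the stream by online ridge leverage score sampling~\cite{BDM20}.
It then cuts the shorter stream into epochs according to the growth of the optimal cost, and chooses between two update rules according to the size of the last $\sqrt{k}$ of the top $k$ singular values.
Since the optimal cost can be exponentially small in $k$, a further argument groups the epochs by the rank of the matrix.
We need none of these steps.
We do keep their start-up rule, which is to retain the whole row span for as long as it fits in $k$ dimensions.

\subsubsection{Related Work: Volume Maximization}
\paragraph{Rank-revealing factorizations.}
Our method comes from the literature on locally maximal volume~\cite{HP92,GE96,Pan00}.
The closest precedent is the algorithm of Gu and Eisenstat~\cite{GE96}.
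Stated for rows, it keeps $k$ rows of a fixed matrix and exchanges one whenever this enlarges their volume by a prescribed factor.
The growth of the volume bounds the number of exchanges, and at termination the $j$-th singular value of the residual is comparable to $\sigma_{k+j}(\bA)$ for every $j$.
For a locally maximal set of rows, this comparison loses a factor of order $\sqrt{kn}$ in the worst case; see Damle et al.~\cite{DGTY24}.
Lemma~\ref{lem:exchange} is a rotation-invariant version of this idea.
It allows orthonormal combinations of the rows, and then nothing is lost beyond the exchange threshold.
Discarding a direction of least singular value, as its proof does, is familiar from subspace tracking~\cite{Ste92}.

\paragraph{Determinants in data streams.}
Bhaskara et al.~\cite{BKLZ20} use local search on volume to select $k$ vectors online, with the volume itself as the objective.
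The fact that a nonzero integer determinant has magnitude at least $1$ was used for streaming linear algebra in~\cite{CW09,WY22}, and it underlies the lower bound on the optimal cost in~\cite{WZ26}.

\subsection{Technical Overview}
We look for a potential that never decreases, has a limited range, and grows by a factor of $1+\eps$ whenever one direction of the solution has to be replaced.

\paragraph{Warm-up: volume on the right.}
A first candidate is the volume of the data after projection onto $V$.
This fails already for $k=1$.
Let $\bA=\mathrm{diag}(L,1)$ with $L$ large, and let $V$ be spanned by $\bv=(\sqrt{1-\eps/2},\sqrt{\eps/2})$.
Then $\|\bA\bv^\top\|_2^2$ is within a factor of $1+\eps$ of its maximum, yet $V$ costs at least $\eps L^2/2$, while the optimal cost is $1$.

\paragraph{Volume on the left.}
We instead keep a $k$-dimensional space $U\subseteq\R^t$ of \emph{coefficient} vectors, and output the corresponding combinations of the rows, $V=U\bA^{(t)}$.
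The potential is the squared volume of the image of a unit cube of $U$.
A new row receives coefficient zero, so it changes neither $V$ nor the potential.

If $V$ is too costly, then for some $j$ the $j$-th singular value of the residual is noticeably larger than $\sigma_{k+j}(\bA^{(t)})$.
We add to $U$ a direction that multiplies the volume by at least the first of these numbers, and remove a direction that divides it by at most the second.
Only their ratio matters, so an exponentially small optimal cost needs no special treatment.

\subsection{Preliminaries}
\label{sec:prelims}
Vectors are row vectors, and $\bfe_i$ is the $i$-th coordinate vector.
The singular values of $\bB\in\R^{m\times d}$ are $\sigma_1(\bB)\ge\sigma_2(\bB)\ge\cdots$, with $\sigma_i(\bB)=0$ for $i>\rank(\bB)$.
The next two theorems can be found in~\cite{HJ13}.

\begin{theorem}[Eckart--Young--Mirsky]
\label{thm:ey}
$\OPT(\bB)=\sum_{j\ge1}\sigma_{k+j}^2(\bB)$.
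\end{theorem}

\begin{theorem}[Min-max theorem]
\label{thm:minmax}
For $1\le i\le m$, every $i$-dimensional subspace of $\R^m$ contains a unit vector $\bz$ with $\|\bz\bB\|_2\le\sigma_i(\bB)$.
\end{theorem}

For a subspace $U\subseteq\R^m$, let $U\bB=\{\bx\bB:\bx\in U\}$.
If the rows of $\bU$ are an orthonormal basis of $U$, let
\[\vol_\bB(U)=\sqrt{\det(\bU\bB\bB^\top\bU^\top)}\]
be the volume of the parallelepiped spanned by the rows of $\bU\bB$.
It does not depend on the choice of orthonormal basis, and it is positive exactly when $\bx\mapsto\bx\bB$ is injective on $U$.
The third fact we need is that volume equals base times height: for every unit vector $\bx\perp U$,
\begin{equation}
\label{eq:height}
\vol_\bB(U+\R\bx)=\vol_\bB(U)\cdot\dist(\bx\bB,U\bB)\le\vol_\bB(U)\cdot\|\bx\bB\|_2.
\end{equation}
In particular, $\vol_\bB(U)\le\sigma_1(\bB)^{\dim U}$.

Finally, two $k$-dimensional subspaces \emph{differ by a swap} if their intersection has dimension at least $k-1$.

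\section{Algorithm for Relative Error}
\label{sec:main}
In this section we prove Theorem~\ref{thm:main}.
We begin by showing that an inaccurate solution always admits a swap that increases the volume.

\begin{lemma}[Exchange lemma]
\label{lem:exchange}
Let $\bB\in\R^{m\times d}$, and let $U\subseteq\R^m$ be a $k$-dimensional subspace with $\vol_\bB(U)>0$.
If $\cost(\bB,U\bB)>(1+\eps)\cdot\OPT(\bB)$, then there is a $k$-dimensional subspace $U'\subseteq\R^m$ that differs from $U$ by a swap and satisfies $\vol_\bB(U')^2>(1+\eps)\cdot\vol_\bB(U)^2$.
\end{lemma}
\begin{proof}
Let $\bR=\bB-\bB\bP_{U\bB}$ be the residual, so that $\|\bx\bR\|_2=\dist(\bx\bB,U\bB)$ for all $\bx\in\R^m$.
By Theorem~\ref{thm:ey}, the hypothesis reads $\sum_j\sigma_j^2(\bR)>(1+\eps)\sum_j\sigma_{k+j}^2(\bB)$.
Hence for some $j\ge1$,
\begin{equation}
\label{eq:violated}
\sigma_j^2(\bR)>(1+\eps)\cdot\sigma_{k+j}^2(\bB).
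\end{equation}
Let $W\subseteq\R^m$ be the span of the top $j$ left singular vectors of $\bR$.
Since $\sigma_j(\bR)>0$ and $\bx\bR=0$ for all $\bx\in U$, we have $W\perp U$.
Thus $U+W$ has dimension $k+j$, and by Theorem~\ref{thm:minmax} it contains a unit vector $\bz$ with $\|\bz\bB\|_2\le\sigma_{k+j}(\bB)$.

Choose a unit vector $\bw\in W$ such that $\bz$ lies in $X=U+\R\bw$, and let $U'$ be the orthogonal complement of $\bz$ in $X$.
Both $U$ and $U'$ are hyperplanes of $X$, so they differ by a swap.
We have $\|\bw\bR\|_2\ge\sigma_j(\bR)$ because $\bw\in W$.
Applying~\eqref{eq:height} to the two decompositions $X=U+\R\bw=U'+\R\bz$ gives
\[\vol_\bB(U)\cdot\sigma_j(\bR)\le\vol_\bB(U)\cdot\|\bw\bR\|_2=\vol_\bB(X)\le\vol_\bB(U')\cdot\|\bz\bB\|_2\le\vol_\bB(U')\cdot\sigma_{k+j}(\bB).\]
The left side is positive, so $\sigma_{k+j}(\bB)>0$, and the claim follows from~\eqref{eq:violated}.
\end{proof}

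The proof is constructive, since we may take $\bz$ to minimize $\|\bz\bB\|_2$ over the unit vectors of $U+W$, which is an SVD computation.
We write $\textsc{Exchange}(\bB,U)$ for the resulting subspace $U'$.
Algorithm~\ref{alg:main} calls this procedure until its solution is accurate.

\begin{algorithm}[!htb]
\caption{Consistent low-rank approximation by volume exchanges}
\label{alg:main}
\begin{algorithmic}[1]
\REQUIRE Rows $\ba_1,\ldots,\ba_n$, rank parameter $k$, accuracy $\eps$
\ENSURE A $(1+\eps)$-approximation $V_t$ at each time $t$
\STATE $V\gets$ any $k$-dimensional subspace of $\R^d$
\FOR{$t=1,\ldots,n$}
\IF[start-up phase]{$\rank(\bA^{(t-1)})<k$}
\STATE Let $H$ be a $(k-1)$-dimensional subspace of $V$ containing $\ba_1,\ldots,\ba_{t-1}$
\STATE If $\ba_t\notin V$, set $V\gets H+\R\ba_t$
\STATE If $\bA^{(t)}$ has $k$ linearly independent rows $\ba_{i_1},\ldots,\ba_{i_k}$, set $U\gets\Span(\bfe_{i_1},\ldots,\bfe_{i_k})\subseteq\R^t$
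\ELSE
\STATE Embed $U$ in $\R^t$ by appending a zero coordinate
\WHILE{$\cost(\bA^{(t)},V)>(1+\eps)\cdot\OPT(\bA^{(t)})$}
\STATE $U\gets\textsc{Exchange}(\bA^{(t)},U)$, then $V\gets U\bA^{(t)}$
\ENDWHILE
\ENDIF
\STATE Output $V_t=V$
\ENDFOR
\end{algorithmic}
\end{algorithm}

\paragraph{Correctness.}
The while loop can only stop at an accurate solution, so the main point is to count its iterations.

\begin{lemma}
\label{lem:count}
Under the hypotheses of Theorem~\ref{thm:main}, Algorithm~\ref{alg:main} makes at most $N=\frac{k\ln(ndM^2)}{\ln(1+\eps)}$ exchanges over the whole stream, and every output is a $(1+\eps)$-approximation.
\end{lemma}
\begin{proof}
During the start-up phase, $V$ contains all rows processed so far, by induction.
Hence $H$ exists and every output has cost zero.
If $U$ is ever defined, then at that moment $V$ is the row span, which equals $U\bA^{(t)}$.
Moreover, the potential $\Phi=\vol_{\bA^{(t)}}(U)^2$ is then the Gram determinant of $k$ linearly independent integer vectors, so $\Phi\ge1$.

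Each later row enters with coefficient zero, so its arrival changes neither $U\bA^{(t)}$ nor $\Phi$.
By Lemma~\ref{lem:exchange}, each exchange multiplies $\Phi$ by more than $1+\eps$.
In particular $\Phi$ stays positive, so the lemma remains applicable and $V=U\bA^{(t)}$ keeps dimension $k$.
At all times,
\[\Phi\le\sigma_1(\bA^{(t)})^{2k}\le\|\bA\|_F^{2k}\le(ndM^2)^k.\]
Thus there are at most $N$ exchanges in total.
Every while loop therefore terminates, and it does so with a $(1+\eps)$-approximation.
\end{proof}

\paragraph{Recourse.}
It remains to charge the recourse to the swaps, several of which may occur at the same time.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Accuracy is given by Lemma~\ref{lem:count}.
In the start-up phase, $V$ changes only by swaps and only when the rank increases, so at most $k$ times.
An exchange from $U$ to $U'$ also changes $V$ by a swap, since the old and new subspaces both contain $(U\cap U')\bA^{(t)}$ and $\bx\mapsto\bx\bA^{(t)}$ is injective on $U$.
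Hence $V$ undergoes at most $k+N$ swaps.

Suppose that $s$ of them occur at time $t$.
Each lowers $\dim(V\cap V_{t-1})$ by at most one, so $\dim(V_t\cap V_{t-1})\ge k-s$.
Extend an orthonormal basis of this intersection to an orthonormal basis $\bv_1,\ldots,\bv_k$ of $V_t$.
Then
\[\|\bP_{V_t}-\bP_{V_{t-1}}\|_F^2=2k-2\Trace(\bP_{V_t}\bP_{V_{t-1}})=2k-2\sum_{i=1}^k\|\bv_i\bP_{V_{t-1}}\|_2^2\le2s.\]
Summing over $t$, the recourse is at most $2k+2N$.
\end{proof}

We close this section with two remarks.
First, integrality was used only to bound the initial potential.
For a real matrix whose rank first reaches $k$ at time $t_0$, we may instead initialize $U$ as the span of the top $k$ left singular vectors of $\bA^{(t_0)}$, so that $\Phi\ge\sigma_k(\bA^{(t_0)})^{2k}$.
The recourse is then at most $2k+\frac{4k\ln\kappa}{\ln(1+\eps)}$, where $\kappa=\sigma_1(\bA)/\sigma_k(\bA^{(t_0)})$.

Second, the proof of Lemma~\ref{lem:exchange} uses the hypothesis on the cost only through~\eqref{eq:violated}.
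If we run the while loop until no $j$ satisfies~\eqref{eq:violated}, then the recourse bound is unchanged, and each singular value of the residual is within a factor $\sqrt{1+\eps}$ of optimal.
In particular, the same subspaces are then also near-optimal in spectral norm.

\section{Implementation in Small Space}
\label{sec:space}
Woodruff and Zhou follow their theorem with a remark on space and update time.
We obtain a counterpart by applying the shrinking step of Frequent Directions~\cite{Lib13,GLPW16} to the part of the matrix outside $U$; the error analysis is adapted from~\cite{GLPW16}.
Here we count stored real numbers and arithmetic operations, and treat the SVD as an exact primitive with its usual cost.
The remark in~\cite{WZ26} is phrased in bits; we do not analyze rounding.

\begin{theorem}
\label{thm:space}
The guarantees of Theorem~\ref{thm:main} can be achieved deterministically while storing $\bigO{kd/\eps}$ real numbers and using $d\cdot\poly\left(k,\frac1\eps,\log(ndM)\right)$ operations per row.
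\end{theorem}
\begin{proof}
Let $\ell=k+\lceil k/\eps\rceil$, so that $\ell\le(1+\eps)(\ell-k)$.
In place of $\bA^{(t)}$ we store a matrix $\bB$ consisting of a block $\bS$ above a block $\bT$.
The first $k$ rows that increase the rank go to $\bS$, which is all that the start-up phase needs.
Every other row is appended to $\bT$.
After the start-up phase, $U=\Span(\bfe_1,\ldots,\bfe_k)$ and $V$ is the row span of $\bS$ whenever a row arrives.

If $\bT$ has $\ell$ rows after an arrival, let $\delta=\sigma_\ell^2(\bT)$ and let $\by_i$ be the right singular vectors of $\bT$.
Replace $\bT$ by the rows $\sqrt{\sigma_i^2(\bT)-\delta}\cdot\by_i$ with $\sigma_i^2(\bT)>\delta$, of which there are fewer than $\ell$.
This leaves $\bT^\top\bT$ unchanged if $\delta=0$, and otherwise decreases it by $\delta\bPi$ for an orthogonal projection $\bPi$ of rank $\ell$.
Next, unless we are in the start-up phase, run the while loop with $\bB$ in place of $\bA^{(t)}$.
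After the loop, multiply $\bB$ on the left by an orthogonal matrix whose first $k$ rows span $U$, call the first $k$ rows of the product $\bS$ and the rest $\bT$, and reset $U$ to $\Span(\bfe_1,\ldots,\bfe_k)$.
This rotation preserves $\bB^\top\bB$.

Neither shrinking nor rotating changes $V$ or $\vol_\bB(U)$, and $\|\bB\|_F\le\|\bA\|_F$ throughout.
So the bounds on the number of exchanges and on the recourse hold as before.
The matrix $\bB$ has at most $k+\ell$ rows, and each test, exchange, shrink or rotation takes $d\cdot\poly(\ell)$ operations, which gives the space and time bounds.

For accuracy, write $(\bA^{(t)})^\top\bA^{(t)}=\bB^\top\bB+\sum_i\delta_i\bPi_i$, summing over the shrinking steps so far with $\delta_i>0$, and let $\Delta=\sum_i\delta_i$.
Every $k$-dimensional subspace $Y$ satisfies $0\le\Trace(\bPi_i\bP_Y)\le k$, and hence
\[(\ell-k)\Delta\le\cost(\bA^{(t)},Y)-\cost(\bB,Y)\le\ell\Delta.\]
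Let $V^*$ be optimal for $\bA^{(t)}$.
Since $\cost(\bB,V_t)\le(1+\eps)\cdot\OPT(\bB)$, we conclude that
\[\cost(\bA^{(t)},V_t)\le\cost(\bB,V_t)+\ell\Delta\le(1+\eps)\bigl(\cost(\bB,V^*)+(\ell-k)\Delta\bigr)\le(1+\eps)\cdot\OPT(\bA^{(t)}).\qedhere\]
\end{proof}

\end{document}
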